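# Lossy Compression of Exponential and Laplacian Sources using Expansions with Dependent Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding splits each sample of an analog source into binary levels and encodes the levels in parallel. For exponential and Laplacian sources the binary digits are independent, and known schemes come within a constant of the rate distortion function. We ask whether this constant can be removed when the levels are arbitrary binary functions of the sample and the decoder is joint. For both sources, every expansion with independent levels loses a constant at low distortion, whatever block codes are used. In contrast, we construct dependent levels whose gap tends to zero with the distortion, using asymptotically half as many levels as the original scheme. For the Laplacian source, we also show that symbol-by-symbol test channels lose a constant at low distortion under every expansion, and that every scheme with $T$ levels then loses at least a constant times $T^{-3/2}$. Distortion constraints are imposed with probability tending to one. For the exponential source, this includes the one-sided constraint.

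## I. Introduction

A natural way to compress a continuous-valued source is to reduce the task to binary source coding, where polar codes reach the rate distortion limit at low complexity [3]. Multilevel constructions such as polar lattices [4] make this reduction with encoders that work in sequence and have access to the analog sample. The reduction is simpler if each encoder sees only one bit of every sample and ignores the other encoders.

Si, Koyluoglu and Vishwanath [1] proposed such a reduction, called expansion coding, for exponential and Laplacian sources. It rests on the independence of the binary digits of an exponential variable [5]. With about $2\log_2(1/\lambda D)$ levels, where $1/\lambda$ is the mean magnitude and $D$ the distortion, they obtain a constant gap to the rate distortion function. Their numerical gaps at low distortion are 0.24 and 0.43 bit for two exponential schemes, and 0.52 bit for the Laplacian scheme. The extended version [2] also obtains a constant gap for source coding, although its channel coding scheme has a vanishing gap at high signal-to-noise ratio. We know of no earlier work that decides whether parallel binary encoders must lose a constant when the expansion is arbitrary.

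In this paper, we settle that question at low distortion, allowing joint decoding and a vanishing probability of excess distortion.

- **Independent levels lose a constant.** This holds for both sources, for every way of extracting independent bits from a sample, and for all block codes (Theorems 3 and 7).
- **Dependent levels need not.** For both sources, $(1+o(1))\log_2(1/\lambda D)$ levels give a gap that tends to zero as $D\to0$ (Theorems 4 and 6).
- **The two sources behave differently.** For the exponential source, Z-channels on $T$ threshold levels give a gap $O(T^{-2})$ at each fixed distortion (Theorem 5). For the Laplacian source at low distortion, symbol-by-symbol test channels lose a constant under every expansion, and all codes lose $\Omega(T^{-3/2})$ (Theorems 7 and 8).

Several ingredients come from earlier work. Our codes use Berger–Tung binning [6], [7]. The main construction cancels unwanted terms at the decoder, in the spirit of Körner and Marton [8]. It uses lines through a point as majority-logic decoding uses orthogonal check sums [9]. Shirani and Pradhan [10] showed, in other network problems, that single-letter schemes can be suboptimal. Binning of dependent one-bit measurements appears in [11]. The decoder in Theorem 5 is the select-max rule of Østergaard, Erez and Zamir [12], whose encoders see the whole sample. Two of our lower bounds use the product property of Hellinger-type affinities, as is done in communication complexity [13].

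Section II gives the model and two lemmas. Sections III and IV treat the exponential and Laplacian sources, and Section V discusses what remains open. The longer proofs are in the appendices.

## II. Background

### A. Parallel Source Coding Problem

Let $X_1,X_2,\ldots$ be i.i.d. with density $f(x)=(\lambda/\kappa)e^{-\lambda|x|}$. For the exponential source, $\kappa=1$ and $x\ge0$. For the Laplacian source, $\kappa=2$ and $x\in\mathbb R$. The distortion is $d(x,\hat x)=|x-\hat x|$, except that $d=\infty$ when the source is exponential and $\hat x>x$. On blocks, $d$ is averaged. Logarithms are natural unless a base is shown. In both cases [14], [15],
$$R(D)=-\log(\lambda D),\qquad 0<\lambda D\le1.$$

An *expansion* $b=(b_1,\ldots,b_T)$ is a finite list of measurable functions with values in $\{0,1\}$. It may depend on $D$, but not on time or block length. Its *levels* are $B_l=b_l(X)$, and we call them *independent* if they are mutually independent.

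In a *parallel code*, encoder $l$ maps $(b_l(X_1),\ldots,b_l(X_n))$ to a message $M_l\in\mathcal M_l$. The decoder maps $M=(M_1,\ldots,M_T)$ to $\hat X^n$. The rate is $n^{-1}\sum_l\log|\mathcal M_l|$. A rate $R$ is achievable if there are codes with $n\to\infty$, limiting rate at most $R$, and
$$\Pr\{d(X^n,\hat X^n)>D+\gamma\}\to0\quad\text{for every }\gamma>0. \tag{1}$$
The *gap* $G_b(D)$ is the infimum of the achievable rates minus $R(D)$.

Repeating a code that meets an expected distortion constraint gives codes that satisfy (1). Our lower bounds therefore also hold for expected distortion. By scaling, only $\lambda D$ matters, and **we take $D=1$ in all constructions and proofs**.

The differential entropy is $h(X)=1+\log(\kappa/\lambda)$. The cell $[j\Delta,(j+1)\Delta)$ containing $x$ has probability at least $\Delta f(x)e^{-\lambda\Delta}$. Hence
$$H(\lfloor X/\Delta\rfloor)\le R(1)+1+\log\kappa-\log\Delta+\lambda\Delta. \tag{2}$$

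### B. Test Channels

A *test channel of length $w$* produces finite-valued outputs $U=(U_1,\ldots,U_T)$. Each $U_l$ is generated from $(b_l(X_1),\ldots,b_l(X_w))$ using its own independent randomness. We call the channel *symbolwise* if $w=1$.

**Lemma 1** ([6], [7]). *If $U$ is the output of a test channel of length $w$, and $\mathbb E\,d(X^w,g(U))\le D$ for some function $g$, then the rate $I(X^w;U)/w$ is achievable.*

*Proof.* Regard $w$ symbols of a level as one letter. At any sum rate above $I(X^w;U)$ per letter, Berger–Tung coding lets the decoder recover a sequence of values of $U$ that is strongly jointly typical with the levels, with probability tending to one [7, Sec. II]. Strong typicality excludes combinations of probability zero. Given all the levels, the source blocks are independent, so the law of large numbers gives (1). ∎

For the lower bounds, let $q(z)=e^{-|z|}/\kappa$ on the support of $f$. For a finite-valued $U$ and a real function $g$, put
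$$p(x,u)=f(x)P(u|x),\qquad r(x,u)=P(u)\,q(x-g(u)).$$
Thus $r$ is the joint density that an ideal reconstruction error would give. Direct calculation yields
$$\mathrm{KL}(p\|r)=I(X;U)-R(1)+\mathbb E\,d(X,g(U))-1. \tag{3}$$
By Jensen's inequality, the affinity of the two densities satisfies
$$A(U,g):=\sum_u\int\sqrt{p(x,u)\,r(x,u)}\,dx\ \ge\ e^{-\mathrm{KL}(p\|r)/2}. \tag{4}$$

**Lemma 2.** *Suppose that $G_b(1)<\varepsilon$.*

*(a) There are parallel codes with $n\to\infty$ and $H(M)\ge n(R(1)-o(1))$ that have the following property. For some binary function $J$ of $X^n$ and some function $\tilde X^n$ of $\tilde M=(M,J)$,*
$$\sum_{i=1}^n\mathrm{KL}(\mathsf P_i\|\mathsf Q_i)\le \mathrm{KL}(\mathsf P\|\mathsf Q)\le n\varepsilon .$$
*Here $\mathsf P$ is the law of $(\tilde M,X^n)$, and $\mathsf Q$ is the law of $(\tilde M,\tilde X^n+Z^n)$ with independent noise $Z_i\sim q$. The subscript $i$ denotes the marginal on $\tilde M$ and coordinate $i$.*

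*(b) If the levels are independent, some symbolwise channel and some $g$ satisfy $A(U,g)\ge e^{-\varepsilon/2}$.*

*Proof.* See Appendix A. ∎

## III. Exponential Source Coding

### A. Problem Setup

Here $\kappa=1$ and the distortion is one-sided. Condition (1) requires that, with probability tending to one, $\hat X_i\le X_i$ for all $i\le n$. The expected distortion criterion of [1] requires this with probability one. The lower bound below holds under both criteria. The two constructions are proved only under (1).

### B. Independent Levels

**Theorem 3.** *There is an absolute constant $c>0$ such that, for the exponential source with $\lambda D\le1/2$, every expansion with independent levels has $G_b(D)\ge c$.*

*Proof.* See Appendix B. ∎

Thus the gap of the parallel scheme in [1] cannot be closed by a better distortion allocation, better binary codes, joint decoding, or another choice of independent bits.

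### C. Expansion Coding with Dependent Levels

*1) Coding by counting.* We would like to add noise to a many-valued digit of $X$, although no encoder can see such a digit. We arrange for a count of ones in a level to equal a number known to the decoder, minus that digit. Noise added to the count then acts on the digit.

Fix a large integer $a$, assume $\lambda\le a^{-11}/4$, and choose a prime $m\in[a^5,2a^5]$. Set
$$k=a^2,\qquad w=a^8,\qquad \delta=\frac1{a+4},\qquad \Delta=k\delta .$$
Write
$$\lfloor x/\delta\rfloor=kK(x)+V(x),\qquad V(x)\in\{0,\ldots,k-1\},$$
so that $K(x)=\lfloor x/\Delta\rfloor$. Let $s$ be the least integer with $2^s\Delta\ge(2/\lambda)\log(1/\lambda)$. A sample *overflows* if $K(x)\notin[-2^s,2^s)$.

Identify the residues modulo $m^2$ with the points of the plane $\mathbb F_m^2$ by any bijection. A sample that does not overflow has the *tag* $t(x)=K(x)\bmod m^2$. Other samples have no tag, and indicators involving their tags are zero. For $1\le j<k$, let $L_j(\omega)$ be the line of slope $j$ through the point $\omega$. There are three kinds of levels.

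- *Coarse levels.* These $s+2$ bits specify $K(x)$ or report an overflow.
- *Line levels.* For every line $L$ of slope $j\in\{1,\ldots,k-1\}$,
$$b_L(x)=\mathbf 1\{V(x)\ge j,\ t(x)\in L\}.$$
- *Point levels.* For every point $\omega$,
$$b_\omega(x)=\sum_{j=1}^{k-1}\mathbf 1\{V(x)\ge j,\ t(x)\in L_j(\omega)\setminus\{\omega\}\}.$$

Each point level is binary, because distinct lines through $\omega$ meet nowhere else. The definitions give
$$\sum_{j=1}^{k-1}b_{L_j(\omega)}(x)-b_\omega(x)=V(x)\,\mathbf 1\{t(x)=\omega\}. \tag{5}$$

Let $W$ be geometric on $\{0,1,\ldots\}$ with mean $a$, and let $W'=\min(W,z)$, where $z=\lceil(a+1)\log a\rceil$. Let the $N_\omega$ be independent copies of $N=W'$. Our test channel has length $w$. It reproduces the coarse levels exactly, and on the other levels it outputs
$$U_L=\sum_{i=1}^w b_L(X_i),\qquad U_\omega=\sum_{i=1}^w b_\omega(X_i)+N_\omega .$$
By (5), the decoder can form
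$$Y_\omega=\sum_{j=1}^{k-1}U_{L_j(\omega)}-U_\omega=\sum_{i:\,t(X_i)=\omega}V(X_i)-N_\omega . \tag{6}$$

The decoder knows all tags from the coarse levels. If $X_i$ is the only sample in the block with tag $\omega$, it outputs $\hat X_i=\Delta K(X_i)+\delta Y_\omega$. If the tag is shared, it outputs $\Delta K(X_i)$. After an overflow it outputs $0$. Since $km\ll w\ll m^2$, the line counts are cheap and most tags are unshared.

**Theorem 4.** *There are absolute constants $a_0$ and $C$ such that, for the exponential source, every integer $a\ge a_0$ and every $\lambda D\le a^{-11}/4$, this expansion satisfies*
$$T\le\log_2\frac1{\lambda D}+\log_2\log\frac1{\lambda D}+5a^{10},\qquad G_b(D)\le C\,\frac{\log a}{a}. \tag{7}$$

*Proof.* See Appendix C. ∎

*2) Coding with thresholds.* With more levels, symbolwise channels suffice, and the distortion need not be small.

**Theorem 5.** *For the exponential source, let $\lambda D<1$ and $T+1\ge12/(\lambda D)$. There is an expansion of the form $b_l(x)=\mathbf 1\{x\ge y_l\}$, $1\le l\le T$, for which symbolwise Z-channels give*
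$$G_b(D)\le\frac{72}{(\lambda D)^2(T+1)^2}.$$

*Proof.* See Appendix D. ∎

### D. Comparison

Take $a=\lfloor R(D)^{1/11}\rfloor$ in Theorem 4. As $D\to0$, the gap tends to zero and $T=(1+o(1))\log_2(1/\lambda D)$. This is asymptotically half the number of levels used in [1]. It is also asymptotically the fewest possible, since sending the levels uncoded shows that $T\log2\ge R(D)$.

Taking instead the largest admissible $a$ gives a gap $O\big((\lambda D)^{1/11}\log(1/\lambda D)\big)$.

## IV. Laplacian Source Coding

### A. Problem Setup

Here $\kappa=2$ and the distortion is absolute error. The codes of Lemma 1 use a fixed finite set of reconstruction values. For them, (1) and the Cauchy–Schwarz inequality give $\limsup\mathbb E\,d(X^n,\hat X^n)\le D$. All results of this section therefore also hold under the criterion of [1].

### B. Expansion Coding with Dependent Levels

We use the counting scheme with one change: the noise $N$ equals $W'$ or $-1-W'$, according to an independent fair coin.

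**Theorem 6.** *For the Laplacian source, every integer $a\ge a_0$ and every $\lambda D\le a^{-11}/4$, the counting expansion satisfies (7).*

*Proof.* See Appendix C. ∎

### C. Lower Bounds

The counting scheme uses dependent levels and a test channel that acts on blocks. The next theorem shows that neither feature can be dropped.

**Theorem 7.** *Consider the Laplacian source with $\lambda D\le1$.*

*(a) For every expansion, every symbolwise channel and every $g$,*
$$I(X;U)+\frac{\mathbb E|X-g(U)|}{D}-1\ \ge\ R(D)+0.008-\lambda D .$$
*Hence the rates given by Lemma 1 with $w=1$ exceed $R(D)$ by at least $0.008-\lambda D$ nats, even with time sharing.*

*(b) If the levels are independent, then $G_b(D)\ge0.008-\lambda D$.*

*Proof.* See Appendix E. ∎

When all expansions and all codes are allowed, the gap still cannot decay faster than a power of the number of levels.

**Theorem 8.** *There is an absolute constant $c'>0$ such that, for the Laplacian source with $\lambda D\le1/100$, every expansion with $T$ levels has $G_b(D)\ge c'\,T^{-3/2}$.*

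*Proof.* See Appendix F. ∎

### D. Comparison

As $D\to0$, the 0.52 bit gap reported in [1] cannot be brought below 0.011 bit with independent levels. With dependent levels it tends to zero.

The number of levels needed has a polynomial law. Let $\lambda D$ be small and $2\log_2(1/\lambda D)\le T\le(\lambda D)^{-10/11}$. Theorem 8, and Theorem 6 with $a=\lfloor(T/20)^{1/10}\rfloor$, give
$$c'\,T^{-3/2}\ \le\ \inf_{b\text{ with }T\text{ levels}}G_b(D)\ \le\ C'\,T^{-1/10}\log T$$
for an absolute constant $C'$.

## V. Discussion

Independence of the digits is what first suggested expansion coding. For parallel binary encoders it also forces a constant loss at low distortion, and suitably dependent levels remove that loss. Our lower bounds do not cover encoders that pass information to one another, such as the successive scheme of [1].

The counting scheme establishes a limit on rates and is not a practical code. It needs binning across many levels, and its gain is guaranteed only at very small distortion.

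We have not determined the best constant for independent levels, or the exact exponent of $T$. Two further questions remain open: whether the Laplacian gap tends to zero as $T\to\infty$ at a fixed distortion, and whether the exponential gap can vanish when $\hat X_i\le X_i$ must hold with probability one.

## Appendix A: Proof of Lemma 2

Choose $\varepsilon'$ with $G_b(1)<\varepsilon'<\varepsilon$, and take codes satisfying (1) with limiting rate below $R(1)+\varepsilon'$. Let $J$ indicate the event $d(X^n,\hat X^n)>1+\gamma_n$, where $\gamma_n\to0$ slowly enough that $\Pr\{J=1\}\to0$. Put $\tilde X^n=\hat X^n$ if $J=0$, and $\tilde X^n=0$ otherwise. Then
$$\mathbb E\,d(X^n,\tilde X^n)\le1+\gamma_n+\sqrt{\Pr\{J=1\}\,\mathbb EX^2}=1+o(1).$$
Since $\tilde M$ is a function of $X^n$, the calculation in (3) gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=H(\tilde M)+n\big(\mathbb E\,d(X^n,\tilde X^n)-1-R(1)\big).$$
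This is at most $n\varepsilon'$ for large $n$. It is also nonnegative, which gives the bound on $H(M)$. Subadditivity of conditional differential entropy gives the inequality for the marginals. This proves (a).

For (b), choose $i$ with $\mathrm{KL}(\mathsf P_i\|\mathsf Q_i)\le\varepsilon'$. Set $X=X_i$, $U=M$ and $g(U)=\hat X_i$. The message $M_l$ is a function of $b_l(X_i)$ and the other $n-1$ symbols of level $l$. These other symbols are independent across levels and independent of $X_i$. Thus the channel is symbolwise.

Discarding $J$ cannot decrease affinity, so the laws of $(M,X_i)$ and $(M,\tilde X_i+Z_i)$ have affinity at least $e^{-\varepsilon'/2}$. Replacing $\tilde X_i$ by $\hat X_i$ changes the second law by at most $\Pr\{J=1\}$ in total variation. Therefore
$$A(U,g)\ge e^{-\varepsilon'/2}-\sqrt{2\Pr\{J=1\}}\ge e^{-\varepsilon/2}$$
for large $n$. ∎

## Appendix B: Proof of Theorem 3

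Suppose the theorem is false. By Lemma 2(b), there is a sequence of parameters $\lambda\le1/2$, expansions with independent levels, and symbolwise channels with $A(U,g)\to1$. The total variation distance $\tau$ between $p$ and $r$ then tends to zero. All limits below are along this sequence.

Let $X,X'$ be conditionally i.i.d. given $U$, each with joint density $p$ with $U$. Write $P_x=P(\cdot|x)$, and define
$$\beta_\theta(x,x')=\sum_uP_x(u)^{1-\theta}P_{x'}(u)^\theta,\qquad \rho=\log\beta_{1/2}-2\log\beta_{1/4}.$$
Almost surely $\beta_\theta(X,X')>0$, because both inputs can produce $U$.

*Step 1: decomposition over levels.* Each $\beta_\theta$ is a product over the levels. Hence
$$\rho(X,X')=\sum_l\xi_l,\qquad \rho(X',X)=\sum_l\xi_l',$$
where $\xi_l$ is a function of $(B_l,B_l')=(b_l(X),b_l(X'))$, and $\xi_l'$ is the same function of $(B_l',B_l)$. On each level the Cauchy–Schwarz inequality gives $\beta_{1/4}^2\le\beta_{1/2}$, so $\xi_l,\xi_l'\ge0$.

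Since the levels are independent, so are the triples $(U_l,B_l,B_l')$. The pairs $(\xi_l,\xi_l')$ are therefore independent, and each is exchangeable. The pair equals $(0,0)$ when $B_l=B_l'$. This has probability at least $1/2$, because $B_l$ and $B_l'$ are conditionally i.i.d. bits.

*Step 2: the limit of $\rho$.* We claim that
$$\rho(X,X')-(1-\lambda)(X-X')^+\to0\quad\text{in probability}. \tag{8}$$
For $0\le x<x'$, put
$$\sigma=e^{-(1-\lambda)(x'-x)},\qquad \eta(x,x')=\|P_{x'}\mathbf 1\{g\le x\}-\sigma P_x\|_1\le2.$$
For $y>0$, the ideal density satisfies $r(x+y,u)\mathbf 1\{g(u)\le x\}=e^{-y}r(x,u)$. Replacing $r$ by $p$ costs at most $2\tau$ in $L^1$ on each side. Thus
$$e^{-\lambda y}\int_0^\infty f(x)\,\eta(x,x+y)\,dx\le4\tau. \tag{9}$$

The law of $(X,X')$ is within $2\tau$ in total variation of the law of $(g(U)+Z,g(U)+Z')$, where $Z,Z'\sim q$ are independent. In particular, $|X-X'|$ converges in law to a unit exponential variable. At $(x,x+y)$ with $y>0$, the ideal pair has density at most $e^{-y}\sum_ur(x,u)$. The density $\sum_ur(x,u)$ is within $\tau$ of $f$ in total variation. By (9),
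$$\mathbb E[\eta(X,X');\,X<X']\le6\tau+\frac{4\tau}{1-\lambda}\le14\tau .$$
Also $\mathbb E\,P_X\{g>X\}\le\tau$, since $r$ vanishes where $g(u)>x$.

Split the sum defining $\beta_\theta$ according to whether $g(u)\le x$. Hölder's inequality gives, for $x<x'$ and $0<\theta<1$,
$$|\beta_\theta(x,x')-\sigma^\theta|\le\eta(x,x')^\theta+P_x\{g>x\}^{1-\theta}.$$
On $\{X<X'\}$, the right side tends to zero in probability, while $1/\sigma$ is bounded in probability. Apply this with $\theta=1/4,1/2,3/4$, and use $\beta_\theta(x',x)=\beta_{1-\theta}(x,x')$. On this event we obtain $\rho(X,X')\to0$ and $\rho(X',X)+\log\sigma\to0$ in probability. Symmetry gives (8).

*Step 3: contradiction.* Let $S_j=\sum_{l\le j}(\xi_l+\xi_l')$. By (8) and $e^{-0.08}>0.9$, eventually $\Pr\{S_T>0.04\}\ge0.9$. Let $j$ be the first index with $\Pr\{S_j>0.02\}\ge0.1$. Step 1 gives $\Pr\{S_j>0.02\}\le0.1+0.5$, and hence $\Pr\{S_T-S_j>0.02\}\ge0.3$. By exchangeability,
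$$\Pr\Big\{\sum_{l\le j}\xi_l>0.01\Big\}\ge0.05,\qquad \Pr\Big\{\sum_{l>j}\xi_l'>0.01\Big\}\ge0.15 .$$
These two events are independent. So $\rho(X,X')$ and $\rho(X',X)$ both exceed $0.01$ with probability at least $0.0075$. But (8) implies that their minimum tends to zero in probability. ∎

## Appendix C: Proof of Theorems 4 and 6

Throughout, $a$ is sufficiently large. In particular $1\le\Delta\le a$ and $\lambda\Delta m^2\le1$.

*Number of levels.* We have $2^s\le(4/\lambda)\log(1/\lambda)$ and $m^2+km+4\le5a^{10}$. This gives the bound on $T$.

*Distortion.* The cell probabilities decrease away from the origin. On each half-line, consider the cells in one residue class modulo $m^2$. The first has probability at most $\lambda\Delta/\kappa$. Every later one has probability at most the average over the $m^2$ cells preceding it. Summing over the $\kappa$ half-lines,
$$\Pr\{t(X)=\omega\}\le m^{-2}+\lambda\Delta\le2m^{-2}.$$
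A given sample therefore shares its tag with probability at most $2w/m^2\le2/k$. The three decoding cases contribute as follows.

- *Unshared tag.* By (6), $X_i-\hat X_i=\delta(\zeta+N_\omega)$ with $0\le\zeta<1$. The noise is independent of the source, so this case contributes at most $\delta(\mathbb EW'+1)\le\delta(a+1)$.
- *Shared tag.* The error lies in $[0,\Delta)$, so this case contributes at most $2\Delta/k=2\delta$.
- *Overflow.* With $x_0=(2/\lambda)\log(1/\lambda)$, this case contributes at most
$$\mathbb E[|X|;\,|X|\ge x_0]=\lambda\big(1+2\log(1/\lambda)\big)\le2\sqrt\lambda\le\delta.$$

For the exponential source, the error is nonnegative in all three cases. The expected distortion is thus at most $\delta(a+4)=1$.

*Entropy of the noise.* We have
$$H(W)=\log a+(a+1)\log(1+1/a)\ge1+\log a,$$
and $\Pr\{W\ge z\}=(a/(a+1))^z\le1/a$. Memorylessness gives $H(W)=H(W')+\Pr\{W\ge z\}H(W)$. Hence
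$$H(N)\ge\log\kappa+(1-1/a)(1+\log a). \tag{10}$$
The noise lies in $\{-z-1,\ldots,z\}$. For large $a$ it follows that
$$\Gamma:=\log(k+2z+1)-H(N)\ge\log\frac{k}{2z+2}\ge1.$$

*Rate.* Let $n_\omega$ be the number of samples with tag $\omega$. It is a function of the coarse levels. By (6), $U$ is in one-to-one correspondence with the coarse levels, the line counts and the variables $Y_\omega$. Also $H(U|X^w)=m^2H(N)$. Therefore
$$I(X^w;U)\le wH(K(X))+km\log(w+1)+\sum_\omega\big[H(Y_\omega|n_\omega)-H(N)\big].$$

Given $n_\omega=0$, we have $Y_\omega=-N_\omega$, so an unused tag costs nothing. Given $n_\omega=\nu\ge1$, the variable $Y_\omega$ takes at most $\nu(k+2z+1)$ values. Its conditional entropy then exceeds $H(N)$ by at most $\log\nu+\Gamma\le\nu\Gamma$. Since $\sum_\omega n_\omega\le w$, the last sum is at most $w\Gamma$. Combining this with (2) and (10),
$$\frac{I(X^w;U)}w-R(1)\le\log\frac{a+4}a+\lambda\Delta+\frac{2z+1}k+\frac{1+\log a}a+\frac{km\log(w+1)}w .$$
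Each term is $O(a^{-1}\log a)$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 5

Put $\nu=T+1$, $v_l=1-l/\nu$ and $y_l=-(3/\lambda)\log v_l$ for $0\le l\le T$. Let $\zeta(x)$ be $x$ minus the largest $y_l$ not exceeding $x$.

The cell starting at $y_l$ has probability at most $3v_l^2/\nu$. For $l<T$, its length is at most $6/(\lambda\nu v_l)$. Since $f$ decreases, the conditional second moment of $\zeta(X)$ on this cell is at most $12/(\lambda\nu v_l)^2$. The same bound holds on the last cell, where the moment is $2/\lambda^2$. Summing,
$$\mathbb E\,\zeta(X)^2\le36/(\lambda\nu)^2\le1/4. \tag{11}$$

For $\mu\ge0$, let the channel on level $l$ turn a one into a zero with probability $e^{-\mu(y_l-y_{l-1})}$, and leave zeros unchanged. Let $g(U)$ be the largest $y_l$ with $U_l=1$, or $0$ if there is none. Then $g(U)\le X$. Given that $X$ lies in the cell starting at $y_j$, the mean of $y_j-g(U)$ is
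$$\sum_{l=1}^j(y_l-y_{l-1})\,e^{-\mu(y_j-y_{l-1})}\le1/\mu .$$
The distortion is continuous in $\mu$ and equals $1/\lambda>1$ at $\mu=0$. By (11), it is at most $1$ at $\mu=2$. Choose $\mu\le2$ for which it equals $1$.

Given $U=u$, the density of $X$ on $[g(u),\infty)$ is proportional to $e^{-(\lambda+\mu)x}e^{\mu\zeta(x)}$. Its divergence from the exponential density of rate $\lambda+\mu$ starting at $g(u)$ equals
$$\mathbb E[\mu\zeta\,|\,u]+\log\mathbb E[e^{-\mu\zeta}\,|\,u]\le\mathbb E[\mu\zeta+e^{-\mu\zeta}-1\,|\,u]\le\frac{\mu^2}2\,\mathbb E[\zeta^2\,|\,u].$$
Averaging over $u$ and using (11),
$$-h(X|U)+(\lambda+\mu)-\log(\lambda+\mu)\le72/(\lambda\nu)^2.$$
The left side is at least $1-h(X|U)=I(X;U)-R(1)$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 7

We show that every symbolwise channel and every $g$ satisfy
$$A(U,g)^2\le e^{\lambda-0.008}. \tag{12}$$
Part (a) then follows from (3) and (4), and part (b) from Lemma 2(b).

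Let $\beta(x,x')=\sum_u\sqrt{P(u|x)P(u|x')}$. Because the levels are binary,
$$\beta(x,x')=\prod_{l:\,b_l(x)\ne b_l(x')}\beta_l$$
for some constants $\beta_l\in[0,1]$. A level that separates $x-1$ from $x+1$ also separates one of them from $x$. Hence
$$\beta(x-1,x+1)\ge\beta(x-1,x)\,\beta(x,x+1)\ge\beta(x-1,x)+\beta(x,x+1)-1. \tag{13}$$

Regard $\psi=\sqrt p$ and $\phi=\sqrt r$ as unit vectors in $L^2(\mathbb R\times\mathcal U)$, where $\mathcal U$ is the alphabet of $U$. Let $\mathcal T$ be the unit shift in $x$, and define
$$S=(\mathcal T+\mathcal T^{-1})/2,\qquad F=S-S^2 .$$
The operator $F$ is self-adjoint, with spectrum in $[-2,1/4]$.

For the actual density, put
$$C_j=\langle\psi,\mathcal T^j\psi\rangle=\int\sqrt{f(x)f(x+j)}\,\beta(x,x+j)\,dx.$$
Integrate (13) against $f$, and use $e^{-\lambda}\le f(x\pm1)/f(x)\le e^\lambda$. This gives $2C_1\le e^{2\lambda}(1+C_2)$. Therefore
$$\langle\psi,F\psi\rangle=C_1-\frac{1+C_2}2\le(1-e^{-2\lambda})C_1\le2\lambda .$$

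For the ideal density, whatever the law of $g(U)$,
$$c_j:=\langle\phi,\mathcal T^j\phi\rangle=\int\sqrt{q(x)q(x+j)}\,dx=(1+j/2)e^{-j/2}.$$
To six decimals, $c_1,\ldots,c_4$ are $0.909796$, $0.735759$, $0.557825$ and $0.406006$. Expanding $F-F^2=S-2S^2+2S^3-S^4$ gives
$$\langle\phi,(F-F^2)\phi\rangle=-\tfrac{11}8+\tfrac52c_1-\tfrac32c_2+\tfrac12c_3-\tfrac18c_4>0.024 .$$

For $y\ge-2$, we have $1+y/3>0$ and $(1+y/3)^{-1}\le1-(y-y^2)/3$. The Cauchy–Schwarz inequality and the spectral theorem now give
$$\langle\psi,\phi\rangle^2\le\langle\psi,(1+F/3)\psi\rangle\,\langle\phi,(1+F/3)^{-1}\phi\rangle\le(1+2\lambda/3)(1-0.008).$$
This proves (12). ∎

## Appendix F: Proof of Theorem 8

Fix $\varepsilon>G_b(1)$ and take the codes of Lemma 2(a). Let $K=\lfloor X/100\rfloor$. By (2), $H(K)\le R(1)-1.9$, so $H(M|K^n)\ge n$ for large $n$. Some level $l$ therefore satisfies
$$H(M_l|K^n)\ge n/T.$$
In this appendix, write $B=b_l(X)$ and $B_i=b_l(X_i)$. We construct side information that locates $X$ precisely but sometimes erases $B$.

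*Step 1: the side information.* Put $\nu=\lceil10^5\sqrt T\rceil$, $\delta=100/\nu$ and $\alpha=1/(6\nu)=\delta/600$. We claim that each cell $\{K=j\}$ contains an interval $I_j$ of length at most $2\delta$ such that
$$\Pr\{X\in I_j\mid K=j,\,B=v\}\ge\alpha$$
for both values of $v$, whenever the conditioning event has positive probability.

To see this, split the cell into $\nu$ equal parts. The density varies by at most a factor $e$ on the cell, so each part has conditional probability at least $1/(e\nu)$. Label each part by a value of $B$ that carries at least half of its probability. If two adjacent parts have different labels, take their union. Otherwise all parts have the same label $v$. In that case take the part that is most likely given $B=1-v$, or any part if $B=v$ almost surely on the cell. This proves the claim.

If $X\in I_K$, erase it with probability $\alpha/\Pr\{X\in I_K\mid K,B\}$. Otherwise do not erase it. The erasure has probability $\alpha$ and is independent of $(K,B)$. Let $Y=(K,?)$ after an erasure, and $Y=X$ otherwise. Apply this rule independently to each sample.

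*Step 2: a lower bound on $H(M_l|Y^n)$.* Let $\mathcal E$ be the set of erased indices. It is independent of $(K^n,B^n)$. Given $Y^n$, the erased bits are independent with laws $P(B|K_i)$. Hence
$$H(M_l|Y^n)=H(M_l\mid\mathcal E,K^n,B_{\mathcal E^c}).$$
For a fixed set $E$, the chain rule and the independence of the bits given $K^n$ yield
$$H(M_l\mid K^n,B_{E^c})\ge\sum_{i\in E}I(M_l;B_i\mid K^n,B^{i-1}).$$
Averaging over $\mathcal E$,
$$H(M_l|Y^n)\ge\alpha H(M_l|K^n)\ge\frac{n\delta}{600\,T}. \tag{14}$$

*Step 3: an upper bound.* Extend both $\mathsf P$ and $\mathsf Q$ by generating $Y^n$ with the same erasure rule. This leaves their divergences unchanged. Let $\Lambda_i$ be the log density of $\mathsf Q(X_i|\tilde M,Y_i)$ with respect to $\mathsf P(X_i|Y_i)$. Both $\mathsf Q(X^n|\tilde M,Y^n)$ and $\mathsf P(X^n|Y^n)$ are product laws, so the chain rule for divergence gives
$$H(M_l|Y^n)\le I(X^n;\tilde M|Y^n)\le n\varepsilon+\sum_i\mathbb E_{\mathsf P}\Lambda_i .$$
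By the variational formula for divergence,
$$\mathbb E_{\mathsf P}\Lambda_i\le\mathrm{KL}(\mathsf P_i\|\mathsf Q_i)+\mathbb E_{\mathsf Q}[e^{\Lambda_i}-1].$$

Without an erasure, $\Lambda_i=0$. After an erasure in cell $j$, $e^{\Lambda_i}$ is the function $q(x-\tilde X_i)/f(x)$ on $I_j$, normalized to have mean one under $\mathsf P(\cdot|Y_i)$. The logarithm of this function is 2-Lipschitz, so $|\Lambda_i|\le4\delta$. The conditional $\mathsf Q$-mean of $e^{\Lambda_i}-1$ is therefore
$$\int(e^{\Lambda_i}-1)^2\,d\mathsf P(x|Y_i)\le(e^{4\delta}-1)^2\le64\delta^2.$$

Under $\mathsf Q$, an erasure has probability at most
$$\sup_y\sum_j\int_{I_j}q(x-y)\,dx\le\delta\Big(3+2\sum_{j\ge1}e^{-100j}\Big)\le4\delta .$$
Thus $H(M_l|Y^n)\le n(2\varepsilon+256\delta^3)$.

Comparing with (14), and using $\delta^2\le10^{-6}/T$,
$$2\varepsilon\ge\delta\Big(\frac1{600\,T}-256\delta^2\Big)\ge\frac{\delta}{1000\,T}.$$
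Since $\delta\ge1/(2000\sqrt T)$, letting $\varepsilon$ decrease to $G_b(1)$ proves the theorem. ∎
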